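\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\fat}{\operatorname{fat}}

\title{Vapnik-Chervonenkis Theory for Vector-Valued Functions:\\ The Sharp Price of Infinite-Dimensional Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For real-valued functions, the theorems of Mendelson, Rudelson and Vershynin show that uniform entropy and shattering dimension are essentially the same quantity. We show that these theorems fail in every infinite-dimensional Banach space, and we find their sharp replacements, which depend on the geometry of the output space. The entropy at scale $\delta$ is controlled by the dimension at scale $\delta/R$ raised to the power $1+\Theta(R^{-p})$, and by no smaller power. Here $p=2$ for Hilbert space, $p=\min\{q,2\}$ for $L^q$ with $q<\infty$, and $p=1$ for the worst metric spaces. If the dimension at scale $\gamma$ is at most $\gamma^{-\tau}$, then the largest possible entropy is $\delta^{-\tau}\log^{1+\tau/p+o(1)}(1/\delta)$. The critical logarithmic exponent in Talagrand's integral criterion for the uniform entropy condition, which is $0$ on the real line, becomes $\frac12+\frac1p$.
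\end{abstract}

\section{Introduction}\label{Sintro}
Uniform limit theorems are usually proved from bounds on metric entropy, and Vapnik-Chervonenkis (VC) theory derives such bounds from a combinatorial quantity. For real-valued functions this quantity is the fat-shattering dimension $\fat_\gamma$. Following the work of \citet{dudley}, \citet{abch} and \citet{talagrand}, its relation to the uniform $L^2$-entropy $H(\delta)$ of a class bounded by $1$ was settled by three results.
\begin{enumerate}
\item[(A)] $H(\delta)\le C\fat_{\delta/C}\log(2/\delta)$ for an absolute constant $C$ \citep{mv03}.
\item[(B)] If $\fat_\gamma\le\gamma^{-\tau}$ for all $\gamma$, then $H(\delta)\le C_\tau\delta^{-\tau}$ \citep[Theorem 1.3 and Section 6]{rv}.
\item[(C)] Talagrand showed that $\int_0^1\sqrt{\fat_\gamma}\,\log^M(2/\gamma)\,d\gamma<\infty$ implies the uniform central limit theorem for some $M$, and asked for the best $M$. Already for $M=0$, this condition implies $\int_0^1\sqrt{H(\delta)}\,d\delta<\infty$ \citep[Theorem 1.2]{rv}.
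\end{enumerate}

Motivated by functional regression and conditional mean embeddings, \citet{pm} began an empirical process theory for functions with values in a Hilbert space. They proved limit theorems under entropy conditions and bounded the entropy of smooth classes. They observed that VC-subgraph classes rely on the order of $\mathbb R$, and left open whether this part of the theory has a meaningful vector-valued extension. They also proposed Banach output spaces as a direction for future work.

There are valuable results for finite label sets \citep{bchl} and for finitely many real outputs \citep{duan}, with bounds that grow with the number of labels or outputs. The closest result to ours is Theorem 2.2 of \citet{mv02}. For a finite quasi-metric output space $\Y$, it bounds the entropy by $\log^2(|\Y|/\delta)$ times a shattering dimension. After discretising a general output space, this gives a bound that is cubic in the dimension used below. The recent work of \citet{aiyer} and \citet{ahmw} optimises the scales in bounds of this kind, for real outputs.

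In this paper, we find the vector-valued forms of (A), (B) and (C). We use a notion of shattering that needs only a metric (Section \ref{Sshatter}). The main results, in Section \ref{Ssmooth}, are the last three rows of the following table. Each entry comes with an upper and a lower bound.
\begin{center}
\begin{tabular}{lccc}
\toprule
Output space & (A) power of the dimension & (B) power of & (C) critical $M$\\
 & at scale $\delta/R$ & $\log(1/\delta)$ & \\
\midrule
$\mathbb R$ (known) & $1$ & $0$ & $0$\\
Hilbert space, $L^q$ with $2\le q<\infty$ & $1+\Theta(R^{-2})$ & $1+\tau/2$ & $1$\\
$L^p$ with $1<p<2$ & $1+\Theta(R^{-p})$ & $1+\tau/p$ & $1/2+1/p$\\
$L^1$, $C[0,1]$, worst metric space & $1+\Theta(R^{-1})$ & $1+\tau$ & $3/2$\\
\bottomrule
\end{tabular}
\end{center}
Thus VC theory survives without an order, but infinite dimensions have a price, and the price depends on the smoothness of the norm. Section \ref{Sapp} applies the results to asymptotic equicontinuity and to Lipschitz losses.

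\subsection{Mathematical Preliminaries \& Notations}
Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\Ent$ for Shannon entropy.

\paragraph{Uniform Entropy} Let $(\Y,\rho)$ be a metric space and $\G$ a non-empty class of functions $\X\to\Y$. The \emph{diameter} of $\G$ is $\sup_{g,g',x}\rho(g(x),g'(x))$. For a finitely supported probability measure $Q$ on $\X$, put $\rho_{2,Q}(g,g')^2=\int\rho(g,g')^2dQ$. Let $N(\delta,\G,\rho_{2,Q})$ be the least number of closed $\delta$-balls with centres in $\G$ that cover $\G$. The \emph{uniform entropy} is
\[H(\delta,\G)=\sup_Q\log N(\delta,\G,\rho_{2,Q}).\]

\paragraph{Geometry of the Output Space} For $1<p\le2$, a normed space is \emph{$p$-smooth} if, for some constant $\kappa$,
\[\|a+d\|^p+\|a-d\|^p\le2\|a\|^p+\kappa\|d\|^p\qquad\text{for all }a,d.\tag{sm}\]
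By convention, \emph{every metric space is $1$-smooth}. For $1\le p\le2$, a normed space \emph{contains $\ell_p^N$ uniformly} if, for every $N$, it admits a linear map $A$ from $\ell_p^N$ with $\frac12\|x\|_p\le\|Ax\|\le\|x\|_p$. Our upper bounds assume the first property, and our lower bounds the second.

\paragraph{Standard Inequalities} By the Sauer-Shelah lemma, a subset of $\{0,1\}^N$ that shatters no $v+1$ positions has at most $\sum_{j\le v}\binom Nj$ elements. If $v\le N/25$, then this is at most $2^{0.243N}$, by the binary entropy bound. Chernoff's inequality and a union bound give the following \emph{sampling principle}. Suppose that $u\ge1$, and that we have at most $4^u$ functions with values in $[0,1]$, each with $Q$-mean at least $\mu$. Then there are $n=\lceil256u/\mu\rceil$ points, not necessarily distinct, on which each function has average greater than $\mu/2$.

\section{Shattering for Functions Taking Values in a Metric Space}\label{Sshatter}
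For a real-valued class, $\fat_\gamma$ is the largest number of points $x_j$ with thresholds $r_j$ such that every combination of the choices $g(x_j)\le r_j$ and $g(x_j)\ge r_j+\gamma$ is realised. We discard the thresholds and keep the separation that they enforce.

\begin{definition}
A sequence $x_1,\dots,x_v\in\X$, in which repetitions are allowed, is \emph{$\gamma$-shattered} by $\G$ if there are functions $g_\sigma\in\G$, $\sigma\in\{0,1\}^v$, such that
\[\rho(g_\sigma(x_j),g_{\sigma'}(x_j))>\gamma\qquad\text{whenever }\sigma_j\ne\sigma'_j.\]
The \emph{shattering dimension} $\dim_\gamma(\G)$ is the supremum of the lengths of such sequences.
\end{definition}

For $\Y=\{0,1\}$ and $\gamma<1$ this is the VC dimension, and for $\Y=\mathbb R$ we have $\fat_{2\gamma}\le\dim_\gamma$. One could insist that the separation be witnessed by two points of $\Y$, or by a linear functional. That would give a smaller dimension, to which our lower bounds would still apply.

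The dimension does not increase when we pass to a subclass, restrict the domain or duplicate points. We record two further facts, where $v=\dim_\gamma(\G)$:
\begin{gather}
\text{for each $x$, fewer than $2^{v+1}$ balls of radius $\gamma$ cover }\{g(x):g\in\G\},\label{Efibre}\\
H(\gamma/4,\G)\ge v/8.\label{Eeasy}
\end{gather}
For \eqref{Efibre}, note that $2^{v+1}$ values at mutual distances greater than $\gamma$ would shatter $v+1$ copies of $x$. For \eqref{Eeasy}, Hoeffding's inequality gives $2^{v/8}$ strings $\sigma$ at mutual Hamming distances greater than $v/4$. The corresponding $g_\sigma$ are more than $\gamma/2$ apart under the empirical measure of the shattered sequence.

\section{Entropy of Classes with Finite Shattering Dimension}\label{Ssmooth}
We now ask how far \eqref{Eeasy} can be reversed. All of our upper bounds follow from one inequality, which involves the dimension at two scales. Proofs are given in Section \ref{SSproofs}.

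\begin{theorem}\label{Tmain}
Let $\Y$ be $p$-smooth. There is a constant $K\ge1$, which depends only on $\kappa$ and is absolute if $p=1$, with the following property. Let $\G$ have diameter at most $1$, let $0<\gamma\le\gamma'\le1$, and put $v=\max\{1,\dim_\gamma(\G)\}$ and $v'=\max\{1,\dim_{\gamma'}(\G)\}$. Then for every integer $s\ge1$,
\[H\big(Ks^{1/p}\gamma,\G\big)\le Cs\left[v^{1+2/s}\log^2\frac{2s\gamma'}{\gamma}+(v')^{1+2/s}\log\frac{2v}{\gamma}\right].\]
\end{theorem}

For $R\ge1$, let $\alpha_\Y(R)$ be the infimum of those $\alpha\ge1$ for which there is a constant $K'$ such that
\[H(\delta,\G)\le K'\dim_{\delta/R}(\G)^\alpha\log(2/\delta)\]
for all $0<\delta\le1$ and all $\Y$-valued classes of diameter at most $1$, on all domains. By (A), we have $\alpha_{\mathbb R}(R)=1$ for large $R$.

\begin{theorem}\label{Texponent}
\begin{enumerate}
\item[(i)] If $\Y$ is $p$-smooth, then $\alpha_\Y(R)\le1+4(K/R)^p$ for all $R\ge K$.
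\item[(ii)] If $\Y$ contains $\ell_p^N$ uniformly, then $\alpha_\Y(R)\ge1+\frac16(8R)^{-p}$ for all $R\ge1$.
\end{enumerate}
\end{theorem}

For $\tau>0$, let $H^\Y_\tau(\delta)$ be the supremum of $H(\delta,\G)$ over all $\Y$-valued classes with $\dim_\gamma(\G)\le\gamma^{-\tau}$ for every $\gamma>0$. Such classes have diameter at most $1$.

\begin{theorem}\label{Tpower}
Let $\delta$ be sufficiently small, and write $\ell=\log(1/\delta)$. There are constants $K_1,K_2>0$, independent of $\delta$, such that the following hold.
\begin{enumerate}
\item[(i)] If $\Y$ is $p$-smooth, then $H_\tau^\Y(\delta)\le K_1\delta^{-\tau}\ell^{1+\tau/p}\log^2\ell$.
\item[(ii)] If $\Y$ contains $\ell_p^N$ uniformly, then $H_\tau^\Y(\delta)\ge K_2\delta^{-\tau}(\ell/\log\ell)^{1+\tau/p}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{Cintegral}
Let $M\ge0$. For $\Y$-valued classes of diameter at most $1$, consider the implication
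\[\int_0^1\sqrt{\dim_\gamma(\G)}\,\log^M(2/\gamma)\,d\gamma<\infty\quad\Longrightarrow\quad\int_0^1\sqrt{H(\delta,\G)}\,d\delta<\infty.\]
It is true if $\Y$ is $p$-smooth and $M>\frac12+\frac1p$. It is false if $\Y$ contains $\ell_p^N$ uniformly and $M<\frac12+\frac1p$.
\end{corollary}

\subsection{Examples}
\begin{example}
An infinite-dimensional Hilbert space satisfies both hypotheses with $p=2$. For $1<q<\infty$, the space $L^q[0,1]$ and the Schatten class $S_q$ are $\min\{q,2\}$-smooth \citep{bcl}. They contain $\ell_q$ and $\ell_2$ isometrically, so both hypotheses hold with $p=\min\{q,2\}$.
\end{example}
\begin{example}
The spaces $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$ contain $\ell_1$ isometrically, so both hypotheses hold with $p=1$. The upper bounds with $p=1$ hold in every metric space.
\end{example}
\begin{example}
Every infinite-dimensional Banach space contains $\ell_2^N$ uniformly \citep{dvoretzky}. Hence (A), (B) and (C) all fail in it, even if the constants may depend on the space. In a finite-dimensional space, all three follow by applying the real-valued results to each coordinate. So each of the three characterises finite dimensionality.
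\end{example}

\subsection{Proofs of the Main Results}\label{SSproofs}
We identify a finite class on $n$ points with a non-empty set $T\subset\Y^n$. The \emph{cost} of passing to a non-empty subset $T'\subset T$ is $\log(|T|/|T'|)$. Until the proof of Theorem \ref{Tmain}, we assume that $n\ge256$ and $\dim_\gamma(T)\le v$, where $v\ge1$ is an integer.

By \eqref{Efibre}, the values in each coordinate lie near a list of at most $4^v$ points. We shorten these lists in $s$ stages. Each stage divides the logarithm of their size by about $v^{1/s}$, and adds $O(\gamma^p)$ to the $p^{\text{th}}$ power of the approximation error. Once the lists have polynomial size, a counting argument finishes the proof.

The first lemma performs one stage. It uses the device of conditioning on a few random observations to make the next ones nearly independent \citep{montanari,rt}. Building lists by repeating a weak predictor is familiar from multiclass learning \citep{brukhim}.

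\begin{lemma}\label{Lreduce}
Let $a,b$ be integers with $\log n\le b\le\min\{a,v\}$, and let $0<\theta\le\frac12$. For each $i$, let $\{t_i:t\in T\}$ be partitioned into at most $2^a$ cells. Then at cost at most $Cv(a/b)^2\log(1/\theta)$, we can pass to a subset $T'$ and choose at most $4^b$ cells in each coordinate, such that for every $t\in T'$, the value $t_i$ is within $\gamma$ of a chosen cell for all but at most $\theta n$ coordinates $i$.
\end{lemma}
\begin{proof}
Say that a cell in coordinate $i$ \emph{serves} $t$ if it is within $\gamma$ of $t_i$. It suffices to prove the following claim. Given non-empty sets $S(t)\subset[n]$, we can pass to a subset at cost $Cv(a/b)^2$ and choose fewer than $2^b$ cells per coordinate, which serve each remaining $t$ on at least a quarter of $S(t)$. Indeed, apply the claim repeatedly, with $S(t)$ the set of coordinates at which $t$ is not yet served, or $[n]$ if there are none. Then $\min\{n,\lceil3\log(1/\theta)\rceil\}$ rounds suffice, and they choose at most $n2^b\le4^b$ cells per coordinate.

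\emph{Conditioning.} Let $Z$ be uniform on $T$. Given $Z$, let $I_1,I_2,\dots$ be independent and uniform on $S(Z)$. Let $O_l$ be the pair consisting of $I_l$ and the cell of $Z_{I_l}$. The sequence $(O_l)$ is exchangeable and each term takes at most $2^{2a}$ values, so $\mathsf h_j=\Ent(O_{j+1}\mid O_1,\dots,O_j)$ is non-increasing and lies in $[0,2a]$. Put $m=\lceil25v/b\rceil\le26v/b$. By telescoping, there is a $j\le16am/b$ with $\mathsf h_j-\mathsf h_{j+m}\le b/8$. The variable $U=(O_1,\dots,O_j)$ takes at most $2^{832v(a/b)^2}$ values.

Given $U$, the observations $O_{j+1},\dots,O_{j+m}$ have a common law $\nu_U$. The relative entropy of their joint conditional law with respect to $\nu_U^{\otimes m}$ has expectation
\begin{equation}\label{Ekl}
\sum_{l=0}^{m-1}(\mathsf h_j-\mathsf h_{j+l})\le mb/8.
\end{equation}

\emph{Hiding each cell among decoys.} Independently for each $l\in[m]$, form a table of cells in coordinate $I_{j+l}$, indexed by $\{0,1\}^b$. Place the cell of $Z_{I_{j+l}}$ at a uniformly random address $A_l$. Fill the other addresses with independent \emph{decoys}, drawn from $\nu_U$ conditioned on the coordinate being $I_{j+l}$. Let $W$ record the $m$ coordinates and the $m$ tables, and let $A=(A_1,\dots,A_m)$.

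If the observations had law $\nu_U^{\otimes m}$, then $A$ would be uniform and independent of $W$. So \eqref{Ekl}, the data processing inequality and the chain rule give $\Ent(A\mid U,W)\ge7mb/8$.

Let $F$ be the set of $l\in[m]$ for which no decoy in table $l$ serves $Z$. We show that $\E|F|<m/2$. Suppose not, and write $A_F=(A_l)_{l\in F}$. Then
\[7mb/8\le\Ent(F)+\Ent(A_F\mid U,W,F)+b\,\E(m-|F|)\le m+\Ent(A_F\mid U,W,F)+mb/2.\]
Since $b\ge8$, we get $\Ent(A_F\mid U,W,F)\ge mb/4$. Fix a value of $(U,W,F)$ given which $A_F$ takes at least $2^{mb/4}$ values. These are binary strings of length at most $mb$, and $v\le mb/25$. By the Sauer-Shelah lemma, they shatter $v+1$ bit positions.

Choose one outcome for each pattern on these positions. Suppose that two patterns differ in a bit of $A_l$. The two outcomes have the same table $l$ but different addresses, so the true cell of the first is a decoy for the second. Since $l\in F$, their values of $Z_{I_{j+l}}$ are more than $\gamma$ apart. Thus $T$ $\gamma$-shatters a sequence of length $v+1$, a contradiction.

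\emph{Choosing the cells.} By exchangeability, a decoy in the first table therefore serves $Z$ with probability greater than $\frac12$. Given $(U,I_{j+1})$, these decoys are independent of $Z$. So we may draw $2^b-1$ decoys in advance for each value of $(U,I_{j+1})$, and fix a draw for which this probability is at least $\frac12$.

Given $(Z,U)$, the coordinate $I_{j+1}$ is uniform on $S(Z)$. Hence, with probability at least $\frac13$, the decoys attached to $U$ serve $Z$ on at least a quarter of $S(Z)$. In particular, at least $|T|/3$ elements are served in this way by some value of $U$. Taking the value that serves the most elements proves the claim.
\end{proof}

The geometry of $\Y$ enters only through the choice of cells. The rule in the next lemma is a midpoint variant of the star aggregation procedure of \citet{audibert}.

\begin{lemma}\label{Lround}
Let $\Y$ be $p$-smooth. Put $K_0=2$ if $p=1$, and $K_0=25\kappa$ otherwise. For every finite non-empty $\Lambda\subset\Y$, there is a map $\psi:\Y\to\Y$ with at most $|\Lambda|^2$ values such that
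\[\rho(z,\psi(z'))^p\le\rho(z,\Lambda)^p+K_0\rho(z,z')^p\qquad\text{for all }z,z'\in\Y.\]
\end{lemma}
\begin{proof}
For $p=1$, take a nearest point of $\Lambda$. For $p>1$, let $\phi=\|\cdot\|^p$, and fix a subgradient $\phi'(a)$ at each $a$. Convexity and (sm) give
\begin{equation}\label{Etaylor}
0\le\phi(a+d)-\phi(a)-\phi'(a)d\le\kappa\|d\|^p.
\end{equation}
For two points $a,b$ with midpoint $m$, put $\Gamma(a,b)=\frac12(\phi(a)+\phi(b))-\phi(m)\ge0$. For any $x$, we have
\begin{align*}
\phi(m)+\phi'(m)(a+x-m)&\le\phi(a+x)\le\phi(a)+\phi'(a)x+\kappa\|x\|^p,\\
\phi(m)+\phi'(m)(b-m)&\le\phi(b).
\end{align*}
Adding these and taking $x=\pm8d$, we obtain
\begin{equation}\label{Egrad}
|(\phi'(m)-\phi'(a))d|\le\tfrac14\Gamma(a,b)+8\kappa\|d\|^p.
\end{equation}

Given $z'$, let $a_1$ minimise $\phi$ over $z'-\Lambda$. Write $\Delta(a)=\phi(a)-\phi(a_1)$ and $\Gamma(a)=\Gamma(a_1,a)$, and let $a_2$ maximise $\Gamma-\Delta$ over $z'-\Lambda$. Put $m=\frac12(a_1+a_2)$ and $\psi(z')=z'-m$, which is the midpoint of two points of $\Lambda$. For every $a\in z'-\Lambda$, we have $\Delta(a)\ge0$, and so
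\[\phi(a)-\phi(m)=\Delta(a)+\tfrac12\Gamma(a_2)+\tfrac12\big(\Gamma(a_2)-\Delta(a_2)\big)\ge\tfrac12\big(\Gamma(a_2)+\Gamma(a)\big).\]
Applying \eqref{Egrad} to the three steps of the path $m,\ a_1,\ \frac12(a_1+a),\ a$ gives
\[(\phi'(m)-\phi'(a))d\le\tfrac14\Gamma(a_2)+\tfrac12\Gamma(a)+24\kappa\|d\|^p\le\phi(a)-\phi(m)+24\kappa\|d\|^p.\]
By \eqref{Etaylor}, it follows that $\phi(m+d)\le\phi(a+d)+25\kappa\|d\|^p$. Take $d=z-z'$ and minimise over $a$.
\end{proof}

\begin{proposition}\label{Plists}
Let $\Y$ be $p$-smooth, let $s\ge1$ be an integer and let $0<\theta\le\frac12$. At cost at most $Csv^{1+2/s}\log(s/\theta)$, we can pass to a subset $T'$ and find lists $\Lambda_i\subset\Y$ with $|\Lambda_i|\le\min\{4^v,4n^2\}$, such that every $t\in T'$ satisfies $\rho(t_i,\Lambda_i)^p\le(1+K_0s)\gamma^p$ for all but at most $\theta n$ coordinates $i$.
\end{proposition}
\begin{proof}
By \eqref{Efibre}, there are lists of size at most $4^v$ with $\rho(t_i,\Lambda_i)\le\gamma$ for all $t$ and $i$. These suffice if $v\le\lceil\log n\rceil$. Otherwise, put $b_k=\max\{\lceil\log n\rceil,\lceil v^{1-k/s}\rceil\}$ for $k=0,\dots,s$. Then $b_0=v$, $b_s=\lceil\log n\rceil$ and $b_k\le b_{k-1}\le2v^{1/s}b_k$.

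Before stage $k$, the lists have size at most $4^{b_{k-1}}$. Let $\psi_i$ be the map given by Lemma \ref{Lround} for $\Lambda_i$, and partition the values in coordinate $i$ by the value of $\psi_i$. Apply Lemma \ref{Lreduce} with $a=4b_{k-1}$, $b=b_k$ and $\theta/s$ in place of $\theta$. The cost is at most $Cv^{1+2/s}\log(s/\theta)$. Let the new list consist of the values of $\psi_i$ on the chosen cells, of which we may assume there is at least one. For each remaining $t$, the quantity $\rho(t_i,\Lambda_i)^p$ increases by at most $K_0\gamma^p$, except on at most $\theta n/s$ coordinates. Summing over the $s$ stages gives the result.
\end{proof}

The next lemma adapts the separating tree argument of \citet{mv03} and \citet[Section 3]{rv} to metric balls. It rests on the count of shattered sets due to \citet{pajor}.

\begin{lemma}\label{Lconc}
Let $|\Lambda_i|\le4n^2$ for all $i$, let $r\ge0$ and $L\ge1$, and let $J\ge1$ be an integer. At cost at most $CLv\log(nJ)$, we can pass to a subset $T'$ with the following property. If $Z$ is uniform on $T'$, $i\in[n]$ and $y\in\Lambda_i$, then the numbers $a_k=\mathbb P(\rho(Z_i,y)\le r+k\gamma)$ satisfy
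\[a_{k+1}\ge a_k^{1/L}\qquad\text{and}\qquad1-a_{k+1}\le(1-a_k)^L\qquad\text{for }0\le k<J.\]
\end{lemma}
\begin{proof}
A \emph{test} is a triple $(i,y,k)$ as in the statement. Its outcome on $t$ is $0$ if $\rho(t_i,y)\le r+k\gamma$, is $1$ if $\rho(t_i,y)>r+(k+1)\gamma$, and is undefined otherwise. For $S\subset T$, let $\operatorname{sh}(S)$ count the sets of tests on which $S$ realises all binary patterns. The empty set of tests is counted if $S\neq\emptyset$. Each such set has at most $v$ elements, so $\operatorname{sh}(T)\le(4n^3J+1)^v$.

Fix a test, and let $S^0,S^1\subset S$ be the elements with outcomes $0$ and $1$. Then $\operatorname{sh}(S)\ge\operatorname{sh}(S^0)+\operatorname{sh}(S^1)$. Indeed, a set counted by either part omits this test and is counted by $S$. A set counted by both parts is still counted by $S$ after adding the test.

Let $T'$ maximise $|S|^{1/L}/\operatorname{sh}(S)$ over non-empty $S\subset T$. Comparison with $T$ bounds the cost by $L\log\operatorname{sh}(T)$. Comparison with the two parts of $T'$ gives $a_k^{1/L}+(1-a_{k+1})^{1/L}\le1$. Both claims follow, since $x^{1/L}\ge x$ on $[0,1]$.
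\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmain}]
Put $K=4K_0+20$ and $\delta=Ks^{1/p}\gamma$. We may assume that $v<\infty$ and $\delta<1$, so that $s\le\gamma^{-2}$. Fix $Q$, and let $T\subset\G$ be a finite set with $u=\log|T|\ge1$ whose elements are more than $\delta$ apart in $\rho_{2,Q}$. A maximal such set is a $\delta$-cover, so it suffices to bound $u$. By the sampling principle, we may regard $T$ as a subset of $\Y^n$ with $n=\lceil256u/\delta^2\rceil$, where $\frac1n\sum_i\rho(t_i,t'_i)^2>\delta^2/2$ for all $t\ne t'$.

\emph{Step 1: localisation at scale $\gamma'$.} Regard $\Y$ as a $1$-smooth space, and apply Proposition \ref{Plists} at scale $\gamma'$ with $\theta=1/(2n)$. Every remaining value $t_i$ is then within $r=(2s+1)\gamma'$ of $\Lambda_i$, where $|\Lambda_i|\le\min\{4^{v'},4n^2\}$. Next, apply Lemma \ref{Lconc} at scale $\gamma'$ with $L=2(v')^{1/s}$ and $J=\lceil1/\gamma'\rceil$.

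For each $i$, choose $y_i\in\Lambda_i$ with $a_0\ge4^{-v'}$. Since the diameter is at most $1$, we have $a_k=1$ for $k\ge J$, so the inequalities of Lemma \ref{Lconc} hold for all $k$. As $L^s\ge2v'$, they give $a_s\ge\frac12$, and then $1-a_{s+k}\le2^{-2^k}$. Hence $\E\rho(Z_i,y_i)^4\le(Cs\gamma')^4$. By Markov's inequality and the triangle inequality, at least half of the remaining elements form a set $T_1$ with
\begin{equation}\label{Elocal}
\frac1n\sum_i\rho(t_i,t_i')^4\le(Cs\gamma')^4\quad\text{for }t,t'\in T_1,\qquad u\le u_1+Cs(v')^{1+2/s}\log\frac{2u}{\gamma},
\end{equation}
where $u_1=\log|T_1|$.

\emph{Step 2: counting at scale $\gamma$.} Write $\omega=\log(2s\gamma'/\gamma)$. We show that
\begin{equation}\label{Euone}
u_1\le Csv^{1+2/s}\omega^2.
\end{equation}
We may assume that $u_1\ge1$. By \eqref{Elocal} and the Paley-Zygmund inequality, distinct elements of $T_1$ are more than $\delta/2$ apart on a fraction at least $\mu=c(\gamma/(s\gamma'))^4$ of the coordinates, where $c\le1$. By the sampling principle, we may pass to $n_1=\lceil256u_1/\mu\rceil$ coordinates on which all these fractions exceed $\mu/2$.

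Apply Proposition \ref{Plists} at scale $\gamma$, now using $p$-smoothness, with $\theta=\mu/16$. Then apply Lemma \ref{Lconc} with
\[r=(1+K_0s)^{1/p}\gamma,\qquad k=\lceil\sqrt s\,\rceil,\qquad L=(3\log n_1)^{1/k},\qquad J=2k.\]
Let $Z,Z'$ be independent and uniform on the resulting set $T_2$. For all but a fraction $2\theta$ of the coordinates, $Z_i$ is within $r$ of $\Lambda_i$ with probability at least $\frac12$. In each such coordinate, some $y\in\Lambda_i$ has $a_0\ge1/(8n_1^2)\ge n_1^{-3}$. Hence $a_k\ge\frac12$ and $1-a_{2k}\le n_1^{-3}$.

Our choice of $K$ gives $2(r+2k\gamma)\le\delta/2$. So the expected fraction of coordinates with $\rho(Z_i,Z_i')>\delta/2$ is at most $2\theta+2n_1^{-3}\le\mu/4$. If $|T_2|\ge2$, then $Z\ne Z'$ with probability at least $\frac12$, and this expectation exceeds $\mu/4$. Therefore $|T_2|=1$, and $u_1$ equals the total cost:
\[u_1\le Csv^{1+2/s}\omega+Cv(\omega+\log u_1)^{1+1/k}.\]
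Taking logarithms shows that $\log u_1\le C(\omega+\log v)$. Moreover, $\log v\le sv^{1/s}$ and $s^{1/k}\le3$, so $(\log v)^{1+1/k}\le3sv^{2/s}$. Substituting these bounds gives \eqref{Euone}.

Finally, \eqref{Elocal}, \eqref{Euone} and $s\le\gamma^{-2}$ imply that $\log u\le C\log(2v/\gamma)$. Substituting this into \eqref{Elocal} completes the proof.
\end{proof}

All the lower bounds come from one construction. Its outputs lie in a product of $s$ Hamming cubes of rapidly increasing dimensions. Typical outputs are far apart, but concentration of measure makes it expensive to separate sets of outputs with a margin. A random tree then places $s$ layers of entropy in this space, of which essentially only one can be shattered at a time.

\begin{proposition}\label{Plower}
Let $\Y$ contain $\ell_p^N$ uniformly. Let $s,L,h$ be positive integers and let $0<\eta\le1$, with $\eta^2L\ge16$ and $h\ge L^{2s+1}$. Then there is a class $\G$ of $2^{sh}$ functions, of diameter at most $1$, with $H(\frac18,\G)=sh$ and
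\[\dim_\gamma(\G)\le\begin{cases}E&\text{if }\gamma\ge(2/s)^{1/p},\\h+E&\text{if }\gamma\ge(\eta/s)^{1/p},\end{cases}\qquad\text{where }E=\frac{Csh\log h}{\eta^2L}.\]
\end{proposition}
\begin{proof}
\emph{The output space.} For $j,k\in[s]$, put $D_{jk}=L^{s-j+k}$, and let $\Omega_j=\prod_{k=1}^s\{0,1\}^{D_{jk}}$. This is a group under addition modulo $2$, and we call its factors \emph{blocks}. Equip it with the uniform measure, and with the metric $w$ that sums the normalised Hamming distances of the blocks. Repeating each bit $L$ times embeds $\Omega_{j+1}$ isometrically as a subgroup of $\Omega_j$. We have $|\Omega_1|\le2^D$, where $D=L^{2s}\le h/L$.

After rescaling the bits, $(\Omega_1,(w/s)^{1/p})$ is a subset of some $\ell_p^N$. We may therefore regard $\Omega_1$ as a subset of $\Y$ with
\begin{equation}\label{Eembed}
w/(2s)\le\rho\le(w/s)^{1/p}.
\end{equation}

Consider subsets of the product of blocks $k,\dots,s$ of $\Omega_j$, at mutual $w$-distances greater than $\eta$. We claim that
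\begin{equation}\label{Eiso}
\text{the union of all but the largest has measure at most }3\beta,\quad\text{where }\beta=\exp(-\eta^2D_{jk}/4).
\end{equation}
The squares of the weights of the bits sum to at most $2/D_{jk}$. Given two sets at distance greater than $\eta$, apply McDiarmid's inequality to the distance from the first. This function deviates from its mean by at least $\eta/2$, in one direction, throughout one of the two sets. That set has measure at most $\beta$. This proves \eqref{Eiso} if the largest set has measure above $\beta$. Otherwise, if the total measure exceeded $3\beta$, we could group the sets into two unions of measure above $\beta$ each, which is impossible.

\emph{The class.} Put $n=16sh$, and take a rooted tree of depth $s$ in which each internal node has $2^h$ children. To each node of depth $j\ge1$, attach an independent uniform element of $\Omega_j^n$. Let $z_u\in\Omega_1^n$ be the sum of these elements along the path to the node $u$. The class $\G$, on the domain $[n]$, consists of the $z_u$ with $u$ a leaf.

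Two distinct leaves differ by a uniform element of some $\Omega_j^n$. By Hoeffding's inequality, their average of $w/s$ over the coordinates is at most $\frac14$ with probability at most $e^{-n/8}=e^{-2sh}$. So with probability greater than $\frac12$, this happens for no pair. In that case \eqref{Eembed} gives $H(\frac18,\G)=sh$.

A \emph{price list} at level $j$ is a family of functions $\pi_i:\Omega_j\to\{0,D_{j1},\dots,D_{js}\}$, $i\in[n]$, such that each set $\{\pi_i=D_{jk}\}$ has measure at most $3\exp(-\eta^2D_{jk}/4)$. Call $z\in\Omega_j^n$ \emph{expensive} if $\sum_i\pi_i(z_i)>B$, where $B=9n/\eta^2$. Since $\eta^2D_{jk}\ge16k$, the mean of $\exp(\eta^2\pi_i/8)$ is at most $1+3\sum_{k\ge1}e^{-2k}\le2$. So the expensive points have measure at most $2^ne^{-9n/8}\le2^{-2sh}$.

Fix a node $u$ of depth $j-1$ and a price list at level $j$. Call a child of $u$ \emph{bad} if $t-z_u$ is expensive for some leaf $t$ at or below that child. Each $t-z_u$ is uniform on $\Omega_j^n$, so the children are independently bad with probability at most $2^{(s-1)h-2sh}$. Hence the probability that at least $4^D$ children are bad is at most $2^{-sh4^D}$. There are at most $2^{sh}(s+1)^{n2^D}\le2^{sh(1+16s2^D)}$ choices of node and price list. By a union bound, we can fix a realisation in which the leaves are separated as above and, for every price list, every node has fewer than $4^D$ bad children.

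\emph{The dimension.} Let $\epsilon\in\{0,1\}$, and suppose that leaves $t^\sigma$ shatter $x_1,\dots,x_v$ at scale $\epsilon+\eta$ in the metric $w$. By \eqref{Eembed}, it suffices to show that $v\le(1-\epsilon)h+E$. In coordinate $i$, give the point $t^\sigma_i$ the label $(\sigma_l)_{l:x_l=i}$. Points with different labels are more than $\epsilon+\eta$ apart. The \emph{pattern} of a leaf whose coordinates are all labelled is its vector of labels, and $2^v$ patterns occur. Let $N_j$ be the largest number of patterns occurring at or below a node of depth $j$, so that $N_s\le1$.

Fix a node $u$ of depth $j-1$. Translate the labels by $z_u$ and restrict them to $\Omega_j$. Fix a coordinate $i$, an integer $0\le k\le s-\epsilon$ and a value of the first $k$ blocks, which we call a $k$-prefix. Among the labelled points with this prefix, project each label class onto the blocks $k+\epsilon+1,\dots,s$. These projections are more than $\eta$ apart. Call the label with the largest projection \emph{leading}, breaking ties arbitrarily. For $k=s-\epsilon$, there is at most one label.

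The \emph{rank} of a labelled point is the least $k$ for which its label is leading for its $k$-prefix. Give a point of rank $k\ge1$ the price $D_{j,k+\epsilon}$, and give all other points the price $0$. A point of rank $k\ge1$ is not leading for its $(k-1)$-prefix, so by \eqref{Eiso} this defines a price list. The label of a point of rank $k$ is determined by $k$ and its $k$-prefix.

Consider the leaves $t$ below $u$ that have a pattern and for which $t-z_u$ is not expensive. Each has at most $B/L$ coordinates of positive rank, so there are at most $(ns+1)^{B/L}$ vectors of ranks. Fix one of them. A $k$-prefix has at most $2D_{jk}$ bits.
\begin{itemize}
\item If $\epsilon=1$, then $2D_{jk}$ is $2/L$ times the price. So at most $2B/L$ bits determine the pattern.
\item If $\epsilon=0$, then we first specify the child of $u$, using $h$ bits. This determines $t$ if $j=s$, and otherwise confines $t$ to a coset of $\Omega_{j+1}^n$. In that coset a $k$-prefix has at most $2D_{jk}/L$ free bits. So at most $2B/L$ further bits determine the pattern.
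\end{itemize}
All other leaves below $u$ that have a pattern belong to bad children. Therefore
\[N_{j-1}\le2^{(1-\epsilon)h}(4ns+4)^{B/L}+4^DN_j.\]
Iterating gives $v\le\log N_0\le(1-\epsilon)h+(B/L)\log(4ns+4)+s(2D+1)\le(1-\epsilon)h+E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Texponent}]
For (i), put $s=\lfloor(R/K)^p\rfloor$ and $\gamma=\gamma'=\delta/R$. If $\dim_\gamma(\G)=0$, then $H(\delta,\G)=0$. Otherwise, Theorem \ref{Tmain} shows that every $\alpha>1+2/s$ is admissible.

For (ii), apply Proposition \ref{Plower} with $s=\lceil2(8R)^p\rceil$, $\eta=1$ and $h=L^{2s+1}$. As $L\to\infty$, we have $H(\frac18,\G)=sL^{2s+1}$, whereas $\dim_{1/(8R)}(\G)=O(L^{2s}\log L)$. Hence $\alpha_\Y(R)\ge1+1/(2s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tpower}]
For (i), apply Theorem \ref{Tmain} with $s=\lceil\ell\rceil$, $\gamma=\delta/(Ks^{1/p})$ and $\gamma'=s^{1/\tau}\gamma$. Then $v\le\gamma^{-\tau}$, $v'\le\gamma^{-\tau}/s$, $v^{2/s}=O(1)$ and $\log(2v/\gamma)=O(s)$. So $H(\delta,\G)=O(s\gamma^{-\tau}\log^2s)$.

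For (ii), let $c_0>0$ be small in terms of $\tau$, and apply Proposition \ref{Plower} with
\[s=\Big\lfloor\frac{c_0\ell}{\log\ell}\Big\rfloor,\qquad\eta=s^{-p/\tau},\qquad L=\big\lceil s^{4+2p/\tau+\tau/p}\big\rceil,\qquad h=\big\lfloor2^{-1-\tau}s^{\tau/p}(8\delta)^{-\tau}\big\rfloor.\]
For small $\delta$, its hypotheses hold and $\log h=O(s\log s)$, so that $E\le hs^{-\tau/p}$. The dimension of the class is therefore $0$ for $\gamma\ge1$, at most $hs^{-\tau/p}$ for $\gamma\ge(2/s)^{1/p}$, at most $2h$ for $\gamma\ge s^{-1/p-1/\tau}$, and at most $\log|\G|=sh$ for all $\gamma$. In every case,
\[\dim_\gamma(\G)\le2^{1+\tau}hs^{-\tau/p}\gamma^{-\tau}\le(8\delta\gamma)^{-\tau}.\]
So $\G_\delta=\{8\delta g:g\in\G\}$ satisfies $\dim_\gamma(\G_\delta)\le\gamma^{-\tau}$ for all $\gamma$, and $H(\delta,\G_\delta)=sh\asymp\delta^{-\tau}s^{1+\tau/p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cintegral}]
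Suppose that $M>\frac12+\frac1p$ and that the first integral is finite. Then $v(\gamma)=\max\{1,\dim_\gamma(\G)\}$ is $O(\gamma^{-2})$, by monotonicity. Put $\gamma_s=2^{-s}$, $\gamma_s'=s2^{-s}$ and $\delta_s=Ks^{1/p}2^{-s}$. Theorem \ref{Tmain} gives
\[\delta_s\sqrt{H(\delta_s,\G)}=O\Big(s^{1/2+1/p}\log(2s)\,\gamma_s\sqrt{v(\gamma_s)}+s^{1/p}\gamma_s'\sqrt{v(\gamma'_s)}\Big).\]
Both $\gamma_s$ and $\gamma_s'$ decrease geometrically for $s\ge2$, so the right-hand side is summable by comparison with the first integral. Since $\delta_{s-1}\le2\delta_s$, the entropy integral converges.

Now let $M<\frac12+\frac1p$. Take the class $\G_\delta$ from the previous proof with $\tau=2$, and multiply its functions by $\lambda=s^{-1/2-1/p}$. The new class $\G'_\delta$ satisfies $\lambda\delta\sqrt{H(\lambda\delta,\G_\delta')}\ge c$. Its dimension vanishes for $\gamma\ge8\lambda\delta$, and is always at most $\min\{\lambda/\gamma,C/(\lambda\delta)\}^2$. Hence
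\[\int_0^1\sqrt{\dim_\gamma(\G_\delta')}\,\log^M(2/\gamma)\,d\gamma=O\big(\lambda\log(1/\lambda)\,\ell^M\big)=\ell^{M-1/2-1/p+o(1)}.\]
This is summable along $\delta=2^{-2^m}$. Place these classes, for all large $m$, on disjoint domains, and let $\G$ consist of all functions whose restriction to each domain lies in the corresponding class. The dimension of $\G$ is at most the sum of their dimensions, so the first integral is finite. But $\delta\sqrt{H(\delta,\G)}$ does not tend to $0$ as $\delta\to0$, so the entropy integral diverges.
\end{proof}

\section{Applications to Statistical Learning Theory}\label{Sapp}
\subsection{Asymptotic Equicontinuity}
Let $\Y$ be a separable Hilbert space, and let $P_n$ be the empirical measure of an i.i.d. sample from $P$. Suppose that the envelope $G=\sup_{g\in\G}\|g\|$ is finite and lies in $L^2(P)$. We adopt the measurability conventions of \citet{pm}. Their Theorem C.8 states that the $\Y$-valued process $\{\sqrt n(P_n-P)g:g\in\G\}$ is asymptotically equicontinuous if
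\[\int_0^1\sup_Q\sqrt{\log N(u\|G\|_{2,Q},\G,\rho_{2,Q})}\,du<\infty.\]
We can now verify this combinatorially. Write $\G^\circ=\{g/(2G):g\in\G\}$, with $0/0=0$.

\begin{corollary}
If $\int_0^1\sqrt{\dim_\gamma(\G^\circ)}\,\log^M(2/\gamma)\,d\gamma<\infty$ for some $M>1$, then the empirical process indexed by $\G$ is asymptotically equicontinuous.
\end{corollary}
\begin{proof}
The class $\G^\circ$ has diameter at most $1$. Replacing $Q$ by the probability measure proportional to $G^2dQ$ shows that $\log N(u\|G\|_{2,Q},\G,\rho_{2,Q})\le H(u/2,\G^\circ)$. Apply Corollary \ref{Cintegral} with $p=2$.
\end{proof}

\subsection{Entropy Contraction for Lipschitz Losses}
Let $\mathcal L:\mathcal Z\times\Y\to\mathbb R$ be a loss that is $1$-Lipschitz in its second argument, where the label set $\mathcal Z$ is arbitrary. Write $\mathcal L\circ\G=\{(x,z)\mapsto\mathcal L(z,g(x)):g\in\G\}$. Since contraction fails for their vector-valued Rademacher complexity, \citet[Section 4]{pm} analyse empirical risk minimisation through the inequality $H(\delta,\mathcal L\circ\G)\le H(\delta,\G)$. Our results measure how much this step can lose.

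\begin{corollary}
Let $\Y$ be $p$-smooth and contain $\ell_p^N$ uniformly. Consider the classes $\G$ such that $H(\epsilon,\mathcal L\circ\G)\le\epsilon^{-\tau}$ for all $\epsilon>0$ and all $1$-Lipschitz losses $\mathcal L$. The supremum of $H(\delta,\G)$ over these classes is $\delta^{-\tau}\log^{1+\tau/p+o(1)}(1/\delta)$ as $\delta\to0$.
\end{corollary}
\begin{proof}
Suppose that functions $g_\sigma$ $\gamma$-shatter $x_1,\dots,x_v$. For $j\in[v]$, define
\[\mathcal L(j,y)=\min\big\{\gamma,\ \rho\big(y,\{g_\sigma(x_j):\sigma_j=0\}\big)\big\}.\]
This loss is $1$-Lipschitz, and $\mathcal L(j,g_\sigma(x_j))=\gamma\sigma_j$. So \eqref{Eeasy} gives $v\le8H(\gamma/8,\mathcal L\circ\G)=O(\gamma^{-\tau})$. Conversely, $\fat_{2\gamma}(\mathcal L\circ\G)\le\dim_\gamma(\G)$ for every $1$-Lipschitz loss. So by (B), a bound $\dim_\gamma(\G)\le\gamma^{-\tau}$ implies $H(\epsilon,\mathcal L\circ\G)=O(\epsilon^{-\tau})$, uniformly in $\mathcal L$. The two conditions on $\G$ are thus equivalent up to multiplying its functions by a constant, and Theorem \ref{Tpower} applies.
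\end{proof}

\section{Discussion \& Future Directions}
We have shown that the entropy of a vector-valued class is governed by an order-free shattering dimension, and we have found the sharp form of this relation for Hilbert spaces, $L^q$ spaces, Schatten classes and general metric spaces. The exponent $1+\tau/p$ in Theorem \ref{Tpower} reflects two effects. A class can carry about $\log(1/\delta)$ layers of entropy that cannot be shattered together, and each layer can be hidden by about $\log(1/\delta)$ small displacements, whose sizes add in $\ell_p$.

Several questions remain. We have not determined the constant in $\Theta(R^{-p})$, the power of $\log\log(1/\delta)$ in Theorem \ref{Tpower}, or the borderline case of Corollary \ref{Cintegral}. That corollary is sharp for the uniform entropy condition, but asymptotic equicontinuity itself may hold under a weaker hypothesis. It would also be interesting to know whether Rademacher type $p$ can replace $p$-smoothness in the upper bounds. Finally, we have not treated entropy with bracketing, the other order-based tool discussed by \citet{pm}.

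\end{document}
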